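# Distributed Projection-free Aggregative Optimization with Uncoordinated Step Sizes: Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed Frank-Wolfe algorithm of Wang and Yi for convex aggregative optimization over time-varying networks, and ask what happens when every agent chooses its own step sizes. The algorithm converges on all instances if and only if each agent's steps vanish and are nonsummable. No relation between different agents' steps is needed. The speed, however, can collapse. For steps $(k+1)^{-a_i}$ with $0<a_1\le\dots\le a_N\le1$ and $a_1<1$, the dimension-free worst-case error is $\Theta(k^{-b_N})$, where
$$b_1=a_1,\qquad b_{i+1}=\max\{b_i/2,\ b_i-(a_{i+1}-a_i)\}.$$
Thus mixing the rules $1/\sqrt k$ and $1/k$ gives the rate $k^{-1/4}$, slower than either rule alone, and each further time scale can halve the exponent again. The lower bound holds on every admissible network, for quadratic costs with condition number at most two. Finally, a parameter-free local test restores the rate $k^{-a_1}$ up to a logarithm.

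**Keywords:** Distributed algorithm, Aggregative optimization, Frank-Wolfe method, Uncoordinated step sizes, Time-varying graph

## 1. Introduction

In distributed aggregative optimization, each agent of a network controls its own variable, and its cost also depends on an aggregate of all the variables. The model was introduced in [1], and online and accelerated methods were developed in [2, 3]. When projections onto the local constraint sets are expensive, it is natural to use the Frank-Wolfe (FW) method [4], which only minimizes linear functions. Its behavior under open-loop step sizes, meaning steps fixed in advance, is well understood for a single sequence [5, 6, 7]. Wang and Yi [8] combined FW steps with gradient tracking for the aggregative problem. They proved convergence over time-varying graphs when all agents share one nonincreasing, nonsummable and square-summable sequence. Their experiments compare several shared rules, including $1/\sqrt k$ and $1/k$.

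However, each agent owns its variable, so nothing in the update requires a shared rule. What happens if some agents use $1/\sqrt k$ and the others use $1/k$? The usual analysis credits progress at the smallest step and charges errors at the largest. For the optimality gap $h_k$ it gives $h_{k+1}\le(1-1/k)h_k+O(1/k)$, which does not even imply convergence.

Unequal steps have been studied in related settings. Gradient tracking for consensus optimization tolerates uncoordinated constant steps [9, 10]. The gossip method of [11] for aggregative games uses local steps that are asymptotically proportional. Stochastic approximation on several time scales [12, 13] gives convergence under stability hypotheses on the faster dynamics. For FW methods on product sets, [14, 15] analyze a shared open-loop rule and line-search or adaptive rules. The closest works, [16, 17], allow different steps in different blocks. In particular, [17] obtains an $O(1/k)$ rate when every block is updated within bounded windows. Those steps are computed from the objective so as to force descent. Open-loop steps do not force descent, and to our knowledge neither a convergence criterion nor a sharp rate is known when they differ between agents.

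The contributions of this paper are the following.

- We give a necessary and sufficient condition for convergence, which each agent can check alone. It extends the theorem of [8] and removes monotonicity and square-summability.
- We determine the exact worst-case rate for uncoordinated power-law steps. The exponent can be exponentially small in the number of agents, even though every agent updates at every iteration and obeys the step-size conditions of [8].
- We show that the slowdown disappears, up to a logarithm, if an agent skips its move whenever its estimated FW gap is small.

Section 2 states the problem. Section 3 gives the algorithm and the results, and Section 4 proves them. Section 5 lists examples and Section 6 concludes.

**Notations:** Norms of vectors are Euclidean, and $\mathcal N=\{1,\dots,N\}$. Bold letters stack the agents' vectors, and $\nabla_if$ is the gradient of $f$ with respect to $x_i$. We put $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^\top$, and $N\times N$ matrices act blockwise on stacked vectors. At iteration $k$ we write $\tau=k+1$.

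## 2. Problem Formulation

### 2.1. Problem Statement

The agents solve
$$\min_{\boldsymbol x\in X=\prod_iX_i} f(\boldsymbol x)=\sum_{i=1}^Ng_i(x_i,\delta(\boldsymbol x)),\qquad \delta(\boldsymbol x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}$$
Only agent $i$ knows $X_i\subset\mathbb R^{n_i}$ and the differentiable maps $g_i,\phi_i$. The optimal value is $f^\star$. By the chain rule,
$$\nabla_if(\boldsymbol x)=\nabla_xg_i(x_i,\delta(\boldsymbol x))+\nabla\phi_i(x_i)\,\frac1N\sum_{j}\nabla_zg_j(x_j,\delta(\boldsymbol x)).$$
We use the assumptions of [8], with a single Lipschitz constant.

**Assumption 1.** Each $X_i$ is nonempty, compact and convex, with diameter at most $\rho$. The function $f$ is convex on $X$, and $\nabla f$ is $L$-Lipschitz on $X$.

**Assumption 2.** For all $i$, all $x,x'\in X_i$ and all $z,z'\in\mathbb R^d$, we have $\|\nabla\phi_i(x)\|\le L$ and
$$\|\nabla_xg_i(x,z)-\nabla_xg_i(x,z')\|\le L\|z-z'\|,$$
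$$\|\nabla_zg_i(x,z)-\nabla_zg_i(x',z')\|\le L\|x-x'\|+L\|z-z'\|.$$

### 2.2. Graph theory

At time $k$, agent $i$ hears agent $j$ if $[W_k]_{ij}>0$.

**Assumption 3.** Every $W_k$ is doubly stochastic with positive diagonal, and its nonzero entries are at least $\eta\in(0,1)$. The union of any $B$ consecutive communication graphs is strongly connected.

Let $\Phi(k,s)=W_k\cdots W_s$.

**Lemma 1** ([18]; [19, Lemma 3.2]). *Under Assumption 3 there are $\theta>0$ and $\beta\in(0,1)$, depending only on $N,\eta,B$, such that $|[\Phi(k,s)]_{ij}-1/N|\le\theta\beta^{k-s}$ for all $i,j$ and $k\ge s$.*

## 3. Algorithm Design and Main Results

### 3.1. Distributed Projection-free Algorithm with Individual Step Sizes

Algorithm 1 is the method of [8], except that the step $\gamma_{i,k}\in[0,1)$ may depend on $i$.

> **Algorithm 1.** Choose $x_{i,1}\in X_i$, and set $v_{i,1}=\phi_i(x_{i,1})$ and $y_{i,1}=\nabla_zg_i(x_{i,1},v_{i,1})$. For $k=1,2,\dots$, each agent $i$ performs two steps.
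>
> **Consensus.**
> $$\hat v_{i,k+1}=\sum_j[W_k]_{ij}v_{j,k},\qquad \hat y_{i,k+1}=\sum_j[W_k]_{ij}y_{j,k}.$$
>
> **Strategy update.**
> $$\begin{aligned}
> d_{i,k}&=\nabla_xg_i(x_{i,k},\hat v_{i,k+1})+\nabla\phi_i(x_{i,k})\hat y_{i,k+1},\\
> s_{i,k}&\in\operatorname{argmin}_{s\in X_i}\langle d_{i,k},s\rangle,\\
> x_{i,k+1}&=(1-\gamma_{i,k})x_{i,k}+\gamma_{i,k}s_{i,k},\\
> v_{i,k+1}&=\hat v_{i,k+1}+\phi_i(x_{i,k+1})-\phi_i(x_{i,k}),\\
> y_{i,k+1}&=\hat y_{i,k+1}+\nabla_zg_i(x_{i,k+1},v_{i,k+1})-\nabla_zg_i(x_{i,k},v_{i,k}).
> \end{aligned}$$

Ties in the linear minimization may be broken arbitrarily. Let $h_k=f(\boldsymbol x_k)-f^\star$. An *instance* is a problem (1) satisfying Assumptions 1 and 2, together with an initial point. It has *size* $(L,\rho,R)$ if, in addition,
$$h_1+\|\Pi\boldsymbol v_1\|+\|\Pi\boldsymbol y_1\|\le R.$$

### 3.2. Main Results

Fix any network satisfying Assumption 3.

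**Theorem 1.** *Fix the sequences $(\gamma_{i,k})_{k\geq1}$, $i\in\mathcal N$. Then $h_k\to0$ for every instance and every way of breaking ties if and only if*
$$\lim_{k\to\infty}\gamma_{i,k}=0\quad\text{and}\quad\sum_k\gamma_{i,k}=\infty\qquad\text{for each }i\in\mathcal N. \tag{2}$$

Condition (2) allows agents to stop moving for arbitrarily long periods. It even allows $\min_i\gamma_{i,k}=0$ for all $k$.

For rates, we consider the power laws
$$\gamma_{i,k}=(k+1)^{-a_i},\qquad 0<a_1\le\dots\le a_N\le1,\quad a_1<1. \tag{3}$$
The omitted case $a_1=1$ is the shared rule $1/(k+1)$, for which the usual analysis gives $O(\ln k/k)$. Define
$$b_1=a_1,\qquad b_{i+1}=\max\{b_i/2,\ b_i-(a_{i+1}-a_i)\}. \tag{4}$$
Below, $C$ denotes constants that depend only on $N,\eta,B,L,\rho,R$ and the exponents $a_i$. They do not depend on the dimensions.

**Theorem 2.** *With the steps (3), every instance of size $(L,\rho,R)$ satisfies $h_k\le Ck^{-b_N}$ for all $k\ge1$.*

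**Theorem 3.** *With the steps (3), there are $c>0$ and $K_0$, depending only on $N,\eta,B$ and the $a_i$, with the following property. For every $K\ge K_0$ there is an instance of size $(2,4,6)$ such that, however ties are broken,*
$$h_K\ge cK^{-b_N}.$$
*In this instance each $\phi_i$ is the identity, each $X_i$ is a polytope in dimension $O(NK)$, and $f$ is a $1$-strongly convex quadratic.*

The last result gives a remedy that needs no problem constants and no extra communication.

**Theorem 4.** *Let the exponents be as in (3), and put $\hat G_{i,k}=\langle d_{i,k},x_{i,k}-s_{i,k}\rangle$. Suppose that agent $i$ uses*
$$\gamma_{i,k}=\begin{cases}\tau^{-a_i}&\text{if }\hat G_{i,k}\ge\tau^{-a_i}\ln\tau,\\0&\text{otherwise.}\end{cases} \tag{5}$$
*Then every instance of size $(L,\rho,R)$ satisfies $h_k\le Ck^{-a_1}\ln(k+1)$ for all $k\ge1$.*

## 4. Proof of Main Results

### 4.1. Tracking errors and partial minima

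We begin with the tracking error, following the argument of [8, 11]. Put
$$\varepsilon_k=\max_i\|d_{i,k}-\nabla_if(\boldsymbol x_k)\|,\qquad\bar\gamma_k=\max_i\gamma_{i,k},\qquad\sigma=\sqrt\beta,$$
with the convention $\gamma_{i,0}=1$.

**Lemma 2.** *For any steps, $\varepsilon_k\le C\sum_{t=0}^{k-1}\sigma^{k-t}\bar\gamma_t$. Hence $\varepsilon_k\to0$ under (2), and $\varepsilon_k\le C\tau^{-a_1}$ under (3) or (5).*

**Proof.** By double stochasticity and induction, the average of the $v_{i,k}$ is $\delta(\boldsymbol x_k)$, and the average of the $y_{i,k}$ is $\frac1N\sum_i\nabla_zg_i(x_{i,k},v_{i,k})$. Assumption 2 therefore gives
$$\varepsilon_k\le(L+L^2)\|\Pi\boldsymbol v_k\|+L\|\Pi\boldsymbol y_k\|.$$
If $\boldsymbol u_{t+1}=W_t\boldsymbol u_t+\boldsymbol r_t$, then Lemma 1 and the identity $\Pi\Phi=\Pi\Phi\Pi$ give
$$\|\Pi\boldsymbol u_k\|\le C\beta^k\|\Pi\boldsymbol u_1\|+C\sum_{t=1}^{k-1}\beta^{k-t}\|\boldsymbol r_t\|, \tag{6}$$
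where $C$ depends only on $N,\eta,B$.

For $\boldsymbol u=\boldsymbol v$ we have $\|\boldsymbol r_t\|\le C\bar\gamma_t$, so $\|\Pi\boldsymbol v_k\|\le C\sum_{t=0}^{k-1}\beta^{k-t}\bar\gamma_t$. Also $\|\boldsymbol v_{t+1}-\boldsymbol v_t\|\le2\|\Pi\boldsymbol v_t\|+C\bar\gamma_t$. For $\boldsymbol u=\boldsymbol y$ it follows that $\|\boldsymbol r_t\|\le C(\bar\gamma_t+\|\Pi\boldsymbol v_t\|)$, and hence
$$\|\Pi\boldsymbol y_k\|\le C\sum_{t=0}^{k-1}(k-t)\beta^{k-t}\bar\gamma_t.$$
Since $m\beta^m\le C\sigma^m$, the first claim follows, and with it the second. The third uses $k+1\le(t+1)(k-t+1)$. ∎

The objective is a poor Lyapunov function here, because the errors of fast agents hide the progress of slow ones. We therefore minimize over the variables of some of the agents. For $S\subseteq\mathcal N$ and $\boldsymbol x\in X$, let
$$F_S(\boldsymbol x)=\min\{f(\boldsymbol x'):\boldsymbol x'\in X,\ x'_j=x_j\text{ for all }j\notin S\},$$
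and fix a minimizer $\boldsymbol x^S$. Thus $F_\emptyset=f$ and $F_{\mathcal N}=f^\star$. For $j\notin S$ and $w\in X_j$, put
$$D_j^S(w)=\langle\nabla_jf(\boldsymbol x^S),w-x_j\rangle,\qquad G_j^S=-\min_{w\in X_j}D_j^S(w)\ge0.$$
For $S\subseteq S'$, put
$$\Gamma^{S,S'}=\sum_{j\in S'\setminus S}G_j^S,\qquad\Delta^{S,S'}=\max_{j\notin S',\,w\in X_j}|D_j^S(w)-D_j^{S'}(w)|,$$
with $\Delta^{S,\mathcal N}=0$. All these quantities depend on $\boldsymbol x$. Let $\bar L=L\rho^2/2$. Part (b) below is a directional version of the square-root estimate familiar from inexact oracles [20].

**Proposition 1.**

*(a) If $x_j^+=x_j+\gamma_j(w_j-x_j)$ with $w_j\in X_j$ and $\gamma_j\in[0,1]$ for all $j$, then*
$$0\le F_S(\boldsymbol x^+)-F_S(\boldsymbol x)-\sum_{j\notin S}\gamma_jD_j^S(w_j)\le\bar L\sum_{j\notin S}\gamma_j^2.$$

*(b) For $S\subseteq S'$ and $t\in(0,1]$,*
$$0\le F_S(\boldsymbol x)-F_{S'}(\boldsymbol x)\le\Gamma^{S,S'},\qquad\Delta^{S,S'}\le\Gamma^{S,S'}/t+\bar Lt.$$

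*(c) If $f(\boldsymbol x)-F_S(\boldsymbol x)\le u$ with $u\in(0,1]$, then $\Delta^{\emptyset,S}\le C_1u^{1/4}$, where $C_1=1+(N+1)\bar L$.*

*(d) At $\boldsymbol x=\boldsymbol x_k$, every $j\notin S$ satisfies $D_j^S(s_{j,k})\le-G_j^S+2\Delta^{\emptyset,S}+\rho\varepsilon_k$.*

**Proof.** Optimality of $\boldsymbol x^S$ gives
$$\langle\nabla_jf(\boldsymbol x^S),w-x^S_j\rangle\ge0\qquad(j\in S,\ w\in X_j). \tag{7}$$

(a) For the upper bound, replace the blocks $j\notin S$ of $\boldsymbol x^S$ by $x_j^+$ and use smoothness. For the lower bound, apply the gradient inequality at $\boldsymbol x^S$ to the point $(\boldsymbol x^+)^S$ and use (7).

(b) Write $\boldsymbol z=\boldsymbol x^S$ and $\boldsymbol z'=\boldsymbol x^{S'}$. These points agree outside $S'$, so (7) gives
$$\langle\nabla f(\boldsymbol z),\boldsymbol z-\boldsymbol z'\rangle\le\Gamma^{S,S'},\qquad\langle\nabla f(\boldsymbol z'),\boldsymbol z'-\boldsymbol z\rangle\le0.$$
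The first claim follows from convexity and the definition of $F_S$.

Let $\mathcal D(\boldsymbol z,\boldsymbol z')=f(\boldsymbol z)-f(\boldsymbol z')-\langle\nabla f(\boldsymbol z'),\boldsymbol z-\boldsymbol z'\rangle\ge0$. Adding the two inequalities gives $\mathcal D(\boldsymbol z,\boldsymbol z')+\mathcal D(\boldsymbol z',\boldsymbol z)\le\Gamma^{S,S'}$.

Fix $j\notin S'$ and $w\in X_j$. Let $\boldsymbol r$ have $j$th block $w-x_j$ and all other blocks zero. Both $\boldsymbol z+t\boldsymbol r$ and $\boldsymbol z'+t\boldsymbol r$ lie in $X$, and
$$f(\boldsymbol z')+\langle\nabla f(\boldsymbol z'),\boldsymbol z+t\boldsymbol r-\boldsymbol z'\rangle\le f(\boldsymbol z+t\boldsymbol r)\le f(\boldsymbol z)+t\langle\nabla f(\boldsymbol z),\boldsymbol r\rangle+\bar Lt^2.$$
Thus $t\,(D_j^{S'}(w)-D_j^S(w))\le\mathcal D(\boldsymbol z,\boldsymbol z')+\bar Lt^2$. Exchanging $\boldsymbol z$ and $\boldsymbol z'$ gives the other sign.

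(c) Move each block $j\in S$ of $\boldsymbol x$ by the fraction $\sqrt u$ toward a minimizer of $D_j^\emptyset$. Smoothness gives
$$F_S(\boldsymbol x)\le f(\boldsymbol x)-\sqrt u\,\Gamma^{\emptyset,S}+N\bar Lu,$$
so $\Gamma^{\emptyset,S}\le(1+N\bar L)\sqrt u$. Now apply (b) with $t=u^{1/4}$.

(d) Let $w$ minimize $D_j^S$. Since $\langle d_{j,k},s_{j,k}-w\rangle\le0$, we have $D_j^\emptyset(s_{j,k})\le D_j^\emptyset(w)+\rho\varepsilon_k$. Replacing $D_j^\emptyset$ by $D_j^S$ costs at most $\Delta^{\emptyset,S}$ on each side. ∎

We also need a form of Chung's lemma [21].

**Lemma 3.** *Let $0<a\le1$ and $0<b<\vartheta\le1$, and let $\Lambda_k>0$ be nondecreasing. Suppose that $V_k\ge0$ and*
$$V_{k+1}\le(1-\vartheta\tau^{-a})V_k+\Lambda_k\tau^{-a-b}\qquad(k\ge k_0).$$
*Then $V_k\le Q\Lambda_k\tau^{-b}$ for $k\ge k_0$, where $Q=\max\{(\vartheta-b)^{-1},\,V_{k_0}(k_0+1)^b/\Lambda_{k_0}\}$.*

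**Proof.** If the bound holds at $k$, then
$$V_{k+1}\le Q\Lambda_k\tau^{-b}(1-b\tau^{-a})\le Q\Lambda_k\tau^{-b}(1-b/\tau)\le Q\Lambda_{k+1}(\tau+1)^{-b}.\qquad∎$$

### 4.2. Convergence

**Proof of Theorem 1.** Assume (2). Fix $c_N\in(0,1]$, and choose positive numbers $c_{N-1},\dots,c_0$ in turn so that
$$c_m\le c_{m+1}/4,\qquad C_1c_m^{1/4}\le c_{m+1}/8.$$
Define
$$V(\boldsymbol x)=\max_{S\subseteq\mathcal N}\big(F_S(\boldsymbol x)+c_{|S|}\big),\qquad\bar V=\limsup_kV(\boldsymbol x_k)<\infty.$$
Fix $S\ne\mathcal N$, and put $m=|S|$ and $\psi_k=F_S(\boldsymbol x_k)+c_m$. For all large $k$ we have $V(\boldsymbol x_k)\le\bar V+c_0/2$ and $\rho\varepsilon_k+\bar L\bar\gamma_k\le c_0/2$.

Suppose that $\psi_k\ge\bar V-c_0/2$ at such a time, so that $\psi_k\ge V(\boldsymbol x_k)-c_0$. Comparing with the term $\emptyset$ in $V$ gives $f(\boldsymbol x_k)-F_S(\boldsymbol x_k)\le c_m$. By Proposition 1(c), $\Delta^{\emptyset,S}\le c_{m+1}/8$. For $j\notin S$, comparing with the term $S\cup\{j\}$ and using Proposition 1(b) gives
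$$G_j^S\ge F_S(\boldsymbol x_k)-F_{S\cup\{j\}}(\boldsymbol x_k)\ge c_{m+1}-c_m-c_0\ge c_{m+1}/2.$$
By Proposition 1(d), $D_j^S(s_{j,k})\le-c_{m+1}/4+\rho\varepsilon_k\le-c_0+\rho\varepsilon_k$. Proposition 1(a) now shows that, for all large $k$,
$$\psi_k\ge\bar V-\frac{c_0}2\quad\Longrightarrow\quad\psi_{k+1}\le\psi_k-\frac{c_0}2\sum_{j\notin S}\gamma_{j,k}. \tag{8}$$

The steps are nonsummable, so (8) forces $\psi_{k'}<\bar V-c_0/2$ for infinitely many $k'$. After any large such $k'$, (8) gives
$$\psi_k\le\bar V-c_0/2+\sup_{t\ge k'}|\psi_{t+1}-\psi_t|.$$
The increments tend to zero by Proposition 1(a), because $\nabla f$ is bounded on $X$. Hence $\limsup_k\psi_k\le\bar V-c_0/2$.

This holds for each $S\ne\mathcal N$, so $\bar V\le\max\{\bar V-c_0/2,\ f^\star+c_N\}$, that is, $\bar V\le f^\star+c_N$. Since $f\le V$ and $c_N$ is arbitrary, $h_k\to0$.

For necessity, fix $i$. Take all $\phi_j=0$, and take $X_j=\{0\}$ and $g_j=0$ for $j\ne i$.

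If $\sum_k\gamma_{i,k}<\infty$, let $X_i=[0,1]$, $g_i=x_i$ and $x_{i,1}=1$. Then $h_k=\prod_{t=1}^{k-1}(1-\gamma_{i,t})$ has a positive limit.

If $\gamma_{i,k}\not\to0$, let $X_i=[-1,1]$ and $g_i=x_i^2$, and break ties at an endpoint. Then $|x_{i,k+1}-x_{i,k}|\ge\gamma_{i,k}(1-|x_{i,k}|)$, which excludes $x_{i,k}\to0$. ∎

### 4.3. The upper bound

Fix $\vartheta=(1+a_1)/2$. In this subsection and in Section 4.5, "large $k$" means $k\ge C$.

By (4), the $b_i$ are positive and nonincreasing, and
$$a_{i+1}+b_{i+1}=\max\{a_{i+1}+b_i/2,\ a_i+b_i\}.$$
Split $\mathcal N$ into consecutive groups $\mathcal C_1,\dots,\mathcal C_P$ on which $a_i+b_i$ takes the values $\alpha_1<\dots<\alpha_P$. Let $\hat a_r,\hat b_r$ be the exponents of the last member of $\mathcal C_r$, and put $\hat b_0=2a_1$. Then $\hat a_1<\dots<\hat a_P$, and the first member $i$ of $\mathcal C_r$ has $b_i=\hat b_{r-1}/2$.

With $S_r=\mathcal C_1\cup\dots\cup\mathcal C_r$ and $S_0=\emptyset$, it follows that
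$$\gamma_{j,k}\ge\tau^{-\alpha_r+\hat b_r}\quad(j\in\mathcal C_r),\qquad\gamma_{j,k}\le\tau^{-\alpha_r+\hat b_{r-1}/2}\quad(j\notin S_{r-1}). \tag{9}$$
At $\boldsymbol x=\boldsymbol x_k$, define
$$U_{r,k}=F_{S_{r-1}}(\boldsymbol x_k)-F_{S_r}(\boldsymbol x_k),\qquad Z_{r,k}=\tau^{\hat b_r}\,\Gamma^{S_{r-1},S_r}.$$
Then $h_k=\sum_rU_{r,k}$ and $0\le\tau^{\hat b_r}U_{r,k}\le Z_{r,k}$.

**Proposition 2.** *There is a constant $C_2>0$ such that, for all $r$ and all large $k$,*
$$\tau^{\alpha_r}(U_{r,k+1}-U_{r,k})\le-\vartheta Z_{r,k}+C_2\Big(1+\sum_{m<r}Z_{m,k}\Big).$$

**Proof.** Apply the upper bound of Proposition 1(a) to $S_{r-1}$ and the lower bound to $S_r$. Together with Proposition 1(d), this gives
$$\begin{aligned}U_{r,k+1}-U_{r,k}\le{}&-\sum_{j\in\mathcal C_r}\gamma_{j,k}G_j^{S_{r-1}}+\sum_{j\notin S_{r-1}}\gamma_{j,k}\big(2\Delta^{\emptyset,S_{r-1}}+\rho\varepsilon_k+\bar L\bar\gamma_k\big)\\&+\sum_{j\notin S_r}\gamma_{j,k}\Delta^{S_{r-1},S_r}.\end{aligned}$$
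By (9), the first term is at most $-\tau^{-\alpha_r}Z_{r,k}$.

Proposition 1(b) with $t=\tau^{-\hat b_m/2}$ gives
$$\Delta^{S_{m-1},S_m}\le\tau^{-\hat b_m/2}(Z_{m,k}+\bar L). \tag{10}$$
Moreover, $\Delta^{\emptyset,S_{r-1}}\le\sum_{m<r}\Delta^{S_{m-1},S_m}$ and $\varepsilon_k+\bar\gamma_k\le C\tau^{-\hat b_0/2}$. Since $\hat b_m$ is nonincreasing in $m$, (9) bounds the second term by $C\tau^{-\alpha_r}(1+\sum_{m<r}Z_{m,k})$.

The third term vanishes if $r=P$. Otherwise (9) and (10) bound it by $N\tau^{-\alpha_{r+1}}(Z_{r,k}+\bar L)$. For large $k$ we have $N\tau^{\alpha_r-\alpha_{r+1}}\le1-\vartheta$, and the claim follows. ∎

**Proof of Theorem 2.** Fix $r$, put $M=1+2C_2/\vartheta$, and let
$$V_k=\sum_{m\le r}M^{r-m}\tau^{\alpha_m-\alpha_r}U_{m,k}.$$
The coefficients are nonincreasing in $k$, and $C_2\sum_{l\ge1}M^{-l}=\vartheta/2$. Summing the inequalities of Proposition 2 therefore gives
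$$\tau^{\alpha_r}(V_{k+1}-V_k)\le-\vartheta Z_{r,k}-\frac\vartheta2\sum_{m<r}M^{r-m}Z_{m,k}+C.$$
We have $Z_{m,k}\ge\tau^{\alpha_m-\hat a_m}U_{m,k}$. For $m<r$ and large $k$, we also have $\frac12\tau^{-\hat a_m}\ge\tau^{-\hat a_r}$. Hence
$$V_{k+1}\le(1-\vartheta\tau^{-\hat a_r})V_k+C\tau^{-\hat a_r-\hat b_r}$$
for all $k\ge k_0$, where $k_0\le C$.

Proposition 1(a) and (d) with $S=\emptyset$ give $h_{k+1}\le h_k+C$. Thus $h_k\le C$ and $V_k\le C$ for $k\le k_0$. Since $\hat b_r\le a_1<\vartheta$, Lemma 3 yields $U_{r,k}\le V_k\le C\tau^{-\hat b_r}$ for all $k$. Summing over $r$ and using $\hat b_r\ge b_N$ proves the theorem. ∎

### 4.4. The lower bound

In the construction, each move of agent 1 makes its next vertex attractive, so this agent acts as a clock. Its vertices carry a signal that steers agent 2. The vertices of agent 2 carry a stronger and slower signal for agent 3, and so on. The last agent is steered through vertices that are worse than the optimum by order $K^{-b_N}$.

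Keep one agent for each distinct exponent, and relabel these agents $1,\dots,n$ so that $a_1<\dots<a_n$. Give all other agents the set $\{0\}$. Repeated exponents do not affect (4), so the new $b_n$ is the original $b_N$, and $b_1>\dots>b_n$.

**Costs.** We use costs of the form tested in [8]:
$$\phi_i(x_i)=x_i,\qquad g_i(x_i,z)=\tfrac12\|x_i\|^2+\big\langle p+\tfrac{\lambda N}2z,\ x_i\big\rangle.$$
Then
$$f=\tfrac12\sum_i\|x_i\|^2+\tfrac\lambda2\Big\|\sum_ix_i\Big\|^2+\sum_i\langle p,x_i\rangle,\qquad\nabla_if=x_i+\lambda\sum_jx_j+p.$$
Here $\boldsymbol y_k=\frac{\lambda N}2\boldsymbol v_k$, so $d_{i,k}=x_{i,k}+\lambda N\hat v_{i,k+1}+p$. All sets $X_i$ will lie in the ball of radius $2$. Applying (6) to $\boldsymbol v$ as in Lemma 2 then gives
$$\varepsilon_k\le\lambda C_0k^{-a_1}, \tag{11}$$
where $C_0\ge1$ depends only on $N,\eta,B$. Fix
$$\lambda=\min\Big\{\frac1N,\ \frac{1-2^{-a_1}}{10C_0}\Big\},\qquad\nu=10^{-6}\lambda^2.$$

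**Scales.** Put $q_i=\nu^iK^{-b_i}$ for $1\le i\le n$. For $2\le i\le n$, put
$$\ell_i=\lceil q_iK^{a_i}\rceil,\qquad\mu_i=\min\{1,\ell_iK^{-a_{i-1}}\},\qquad\kappa_i=\frac{120\,q_i}{\lambda\mu_i}.$$
The two branches of (4) give
$$q_i^2/\mu_i\le\max\{q_i^2,\ q_iK^{a_{i-1}-a_i}\}\le\nu q_{i-1}.$$
Therefore
$$\kappa_iq_i\le120\,\nu q_{i-1}/\lambda. \tag{12}$$
As $K\to\infty$, we have $q_{i-1}=o(q_i)$, $\ell_i=o(K)$ and $q_iK^{a_i}\to\infty$. We take $K$ large throughout, so in particular $\kappa_i\le1$ and $\ell_iK^{-a_i}\le2q_i$.

**Sets.** Let $e_{i,j}$, for $1\le i\le n$ and $0\le j\le2K$, be an orthonormal basis of $\mathbb R^d$. The coordinates with first index $i$ form *level $i$*. Put $T=\lceil K/2\rceil$. For $i\ge2$ and $t\ge T$, put $J_i(t)=\lfloor(t-T)/\ell_i\rfloor$. Define the signals
$$\xi_1(t)=e_{1,t}-e_{1,t+1},\qquad\xi_i(t)=\begin{cases}0,&t<T,\\e_{i,J_i(t)}-e_{i,J_i(t)+1},&T\le t\le2K,\end{cases}\quad(i\ge2).$$
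With the convention $\kappa_{n+1}\xi_{n+1}=0$, define the points
$$\begin{aligned}u_{1,j}&=\xi_1(j)+\kappa_2\xi_2(j),&&0\le j\le K,\\u_{i,j}&=e_{i,j}+\kappa_{i+1}\xi_{i+1}(T+j\ell_i),&&0\le j\le J_i(K)+1,\quad i\ge2.\end{aligned}$$
They have norm at most $2$. Let $X_i$ be the convex hull of $0$ and the points $u_{i,j}$.

Define $p$ by $\langle p,e_{1,j}\rangle=-jq_1$ and $\langle p,e_{i,j}\rangle=q_i$ for $i\ge2$. Then $\langle p,u_{i,j}\rangle=q_i$ for all $i,j$. Consequently,
$$f^\star=f(\boldsymbol 0)=0,\qquad f(\boldsymbol x)\ge\langle p,x_n\rangle\quad\text{on }X. \tag{13}$$
Start agent 1 at $u_{1,0}$ and all other agents at $0$. The Hessian of $f$ has spectrum in $[1,2]$. Also $h_1\le3$, $\|\boldsymbol v_1\|=\sqrt2$ and $\|\boldsymbol y_1\|\le1$. The instance thus has size $(2,4,6)$.

**Weights.** Set $s_{i,0}=x_{i,1}$. Then
$$x_{i,k}=\sum_{t=0}^{k-1}\pi_i(t,k)s_{i,t},\qquad\pi_i(t,k)=\gamma_{i,t}\prod_{t<t'<k}(1-\gamma_{i,t'}).$$
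These weights are nondecreasing in $t$, because $(t+1)^{a_i}-t^{a_i}\le1$. For $T\le t_0<k\le K$ they satisfy
$$\pi_i(t_0,k)\le2K^{-a_i},\qquad\sum_{t=t_0}^{k-1}\pi_i(t,k)=1-\prod_{t=t_0}^{k-1}(1-\gamma_{i,t})\ge1-e^{-(k-t_0)K^{-a_i}}. \tag{14}$$

**Proposition 3.** *For $0\le k<K$ we have $s_{1,k}=u_{1,k}$. For $2\le i\le n$ we have $s_{i,k}=0$ if $k<T$. If $k\ge T$ and $J=J_i(k)$, then*
$$s_{i,k}\in\begin{cases}\operatorname{conv}\{0,u_{i,0},u_{i,1}\},&J=0,\\\operatorname{conv}\{u_{i,J},u_{i,J+1}\},&J\ge1.\end{cases}$$

**Proof.** The claim holds for $k=0$. Let $1\le k<K$, and assume it at all earlier times. Only agents $i-1$ and $i$ have coordinates in level $i$. We estimate these coordinates in Steps 1–3, and identify the minimizers in Steps 4 and 5.

*Step 1: an agent's own level.* Let $i\ge2$. The point $u_{i,j}$ has been used at no more than $2\ell_i$ times, none before $T$. By (14),
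$$0\le\langle e_{i,j},x_{i,k}\rangle\le4\ell_iK^{-a_i}\le8q_i. \tag{15}$$

*Step 2: the incoming signal.* Let $i\ge2$. Let $m_j$ be the sum of $\pi_{i-1}(t,k)$ over the times $T\le t<k$ with $J_i(t)=j$, and put $m_{-1}=0$. Then $0\le m_j\le2\mu_i$. Define
$$\omega_{i,j}=\sum_{t<k}\pi_{i-1}(t,k)\langle e_{i,j},\xi_i(t)\rangle=m_j-m_{j-1}.$$
We claim that
$$|\langle e_{i,j},x_{i-1,k}\rangle-\kappa_i\omega_{i,j}|\le48q_{i-1}. \tag{16}$$
For $i=2$ the left side is zero, so let $i\ge3$. Times $t<T$ contribute nothing. For $t\ge T$, the level-$i$ part of $s_{i-1,t}$ is a convex combination of vectors $\kappa_i\xi_i(t')$ with $|t'-t|\le\ell_{i-1}$. Here the point $0$ corresponds to $t'=T-1$.

The function $t\mapsto\langle e_{i,j},\xi_i(t)\rangle$ takes values in $[-1,1]$ and has at most three jumps. So a discrepancy occurs at no more than $6\ell_{i-1}$ times. Each discrepancy is at most $2\kappa_i\le2$ and has weight at most $2K^{-a_{i-1}}$. This proves (16).

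Now let $k\ge T$ and $J=J_i(k)$. If $j<J$, then $\omega_{i,j}\ge0$ by monotonicity of the weights. If $j>J+1$, then $\omega_{i,j}=0$. If $J\ge1$, then (14) gives
$$\omega_{i,J}+2\omega_{i,J+1}=-(m_{J-1}+m_J)\le-\big(1-e^{-\ell_iK^{-a_{i-1}}}\big)\le-\mu_i/2.$$
In summary,
$$\omega_{i,j}\ge0\ \text{ for }j\notin\{J,J+1\},\qquad\min\{\omega_{i,J},\omega_{i,J+1}\}\le-\mu_i/6\ \text{ if }J\ge1. \tag{17}$$

*Step 3: the effect of the outgoing signal.* Let $1\le i<n$. By (16), the level-$(i+1)$ coordinates of $x_{i,k}$ have absolute value at most
$$2\kappa_{i+1}\mu_{i+1}+48q_i\le241q_{i+1}/\lambda.$$
Using (15) and (12), we get for every $t$
$$\kappa_{i+1}\big|\langle\xi_{i+1}(t),(1+\lambda)x_{i,k}+\lambda x_{i+1,k}\rangle\big|\le\frac{980\,\kappa_{i+1}q_{i+1}}\lambda\le\frac{117600\,\nu}{\lambda^2}\,q_i\le\frac{q_i}2. \tag{18}$$

*Step 4: the choice of agent 1.* Write $\pi_j=\pi_1(j,k)$, with $\pi_j=0$ for $j<0$ or $j\ge k$. Put $\chi_j=2\pi_j-\pi_{j-1}-\pi_{j+1}$. By (11) and (18),
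$$\big|\langle d_{1,k},u_{1,j}\rangle-(1+\lambda)\chi_j\big|\le\tfrac32q_1+2\lambda C_0k^{-a_1}\le\tfrac25(1-2^{-a_1})k^{-a_1}.$$
We have $\chi_k=-k^{-a_1}$, while $\chi_j\ge0$ for $j=k-1$ and for $j>k$. For $j\le k-2$,
$$\chi_j\ge\pi_j-\pi_{j+1}\ge-\gamma_{1,j+1}\pi_{j+1}\ge-2^{-a_1}k^{-a_1}.$$
Thus $\chi_k$ lies below $0$, and below every other $\chi_j$, by at least $(1-2^{-a_1})k^{-a_1}$. This is more than twice the error, so $u_{1,k}$ is the unique minimizer over $X_1$.

*Step 5: the choice of agent $i\ge2$.* If $k<T$, all iterates and trackers so far lie in level 1. Then $\langle d_{i,k},u_{i,j}\rangle=q_i>0$ for all $j$, so $s_{i,k}=0$.

If $k\ge T$, then (11), (16) and (18) give
$$\langle d_{i,k},u_{i,j}\rangle=q_i+(1+\lambda)\langle e_{i,j},x_{i,k}\rangle+120\,q_i\,\omega_{i,j}/\mu_i+\zeta_j,$$
where, for large $K$,
$$|\zeta_j|\le q_i/2+48q_{i-1}+4\lambda C_0K^{-a_1}<q_i.$$
By (15) and (17), this value is positive for $j\notin\{J,J+1\}$. Those points are therefore worse than $0$. If $J\ge1$, one of $u_{i,J}$ and $u_{i,J+1}$ has value less than $(1+16-20+1)q_i<0$, which also excludes the point $0$. This completes the induction. ∎

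**Proof of Theorem 3.** If $n=1$, Proposition 3 gives $\langle p,x_{1,K}\rangle=q_1$. If $n\ge2$, it gives $\langle p,s_{n,t}\rangle=q_n$ for $T+\ell_n\le t<K$. For large $K$ there are at least $K/3$ such times. By (14) and $a_n\le1$, their total weight is at least $1-e^{-1/3}>1/4$. The other times contribute nonnegative terms. In both cases, (13) gives
$$h_K\ge q_n/4=\tfrac14\nu^nK^{-b_n}.\qquad∎$$

### 4.5. The local test

**Proof of Theorem 4.** Let $H_k=\sum_{t=0}^{k-1}\sigma^{k-t}\bar\gamma_t^2$, so that $H_{k+1}\le\sigma H_k+\bar\gamma_k^2$. By Lemma 2 and the Cauchy-Schwarz inequality, $\varepsilon_k^2\le C_3H_k$ for a constant $C_3$. Smoothness gives
$$h_{k+1}\le h_k+\sum_i\gamma_{i,k}\big(-\hat G_{i,k}+\rho\varepsilon_k+\bar L\gamma_{i,k}\big)\le h_k-\sum_i\gamma_{i,k}\hat G_{i,k}+\varepsilon_k^2+C\sum_i\gamma_{i,k}^2.$$
Put $M=2C_3/(1-\sigma)$ and $V_k=h_k+MH_k$. The test (5) ensures that $\gamma_{i,k}^2\le\gamma_{i,k}\hat G_{i,k}/\ln\tau$. Hence, for large $k$,
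$$V_{k+1}\le V_k-\vartheta\sum_i\gamma_{i,k}\hat G_{i,k}-\tfrac{1-\sigma}2MH_k.$$
Whether or not agent $i$ moves,
$$\gamma_{i,k}\hat G_{i,k}\ge\tau^{-a_N}\big(\hat G_{i,k}-\tau^{-a_1}\ln\tau\big).$$
Convexity gives $\sum_i\hat G_{i,k}\ge h_k-N\rho\varepsilon_k$, and Lemma 2 gives $\varepsilon_k\le C\tau^{-a_1}$. Therefore, for large $k$,
$$V_{k+1}\le(1-\vartheta\tau^{-a_N})V_k+C\tau^{-a_N-a_1}\ln\tau.$$
The initial iterations are covered by $h_{k+1}\le h_k+C$ and $H_k\le C$. Lemma 3 with $a=a_N$ and $b=a_1$ completes the proof. ∎

## 5. Numerical Examples

Table 1 evaluates the exponents for $N=5$ agents, the network size used in [8]. The entries are computed from the formulas and are not simulation results. The second column is the exponent $2a_1-a_N$, when positive, that follows from the usual inequality $h_{k+1}\le(1-\tau^{-a_N})h_k+C\tau^{-2a_1}$.

| $(a_1,\dots,a_5)$ | Usual analysis | Exact exponent $b_5$ | With test (5), up to a logarithm |
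|---|---|---|---|
| $(1/2,\ 1/2,\ 1/2,\ 1/2,\ 1/2)$ | $1/2$ | $1/2$ | $1/2$ |
| $(1/2,\ 1,\ 1,\ 1,\ 1)$ | none | $1/4$ | $1/2$ |
| $(1/2,\ 3/4,\ 1,\ 1,\ 1)$ | none | $1/8$ | $1/2$ |
| $(1/2,\ 3/4,\ 7/8,\ 15/16,\ 1)$ | none | $1/32$ | $1/2$ |
| $(0.6,\ 0.7,\ 0.8,\ 0.9,\ 1)$ | $1/5$ | $1/5$ | $3/5$ |

*Table 1. Exponents $b$ in the error bound $k^{-b}$.*

Rows 2–4 have the same largest and smallest steps but different rates, so the intermediate time scales matter.

In general, (4) gives $a_12^{1-N}\le b_N\le a_1$, and $a_i=1-2^{-i}$ gives $b_N=2^{-N}$. Since $b_N$ is continuous in the exponents, $2^{-N}$ is the infimum of $b_N$ over all $a_i\in(1/2,1]$ allowed by (3). In that range, every individual sequence satisfies the step-size assumption of [8].

## 6. Conclusions

Agents running the distributed Frank-Wolfe method need no agreement on step sizes in order to converge. For power-law steps, the cost of disagreement is given exactly by the recursion (4), and a local test on the FW gap restores the rate $k^{-a_1}$ up to a logarithm. As is usual for dimension-free lower bounds, the hard instance depends on the horizon and its dimension grows with it. The exact rate in a fixed dimension remains open, as does convergence to stationary points for nonconvex costs under (2).
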